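# A Note on the Limits of Exponential Inapproximability for Succinct Policies in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Allender, Arora, Kearns, Moore and Russell showed, under complexity assumptions, that small circuits cannot represent policies for factored MDPs that come within even an exponential factor of optimal. We ask how large the exponent can be. For two actions, nonnegative rewards, horizon $H$ and any fixed $K$, we construct policies that earn essentially a $2^{-H/K}$ fraction of the optimum and have polynomial-size circuits with gates for level $K$ of the polynomial hierarchy. We then prove that when the reward is given by an oracle, the constant $1/K$ is optimal for every $K$, even for circuits of size $2^{\Omega(\sqrt H)}$. For ordinary polynomial-size circuits, the fraction $2^{-H^{1-\epsilon}}$ is always attainable if and only if PSPACE ⊆ P/poly, while $2^{-\epsilon H}$ is always attainable if and only if NP ⊆ P/poly. It also follows that, unless the hierarchy collapses, no #P-hard language has an interactive proof with $b$ prover bits whose completeness exceeds its soundness error by a factor $2^{\Omega(b)}$, however many rounds it uses.

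## 1 Introduction

A Markov decision process (MDP) can have a short description although none of its good policies does. Allender, Arora, Kearns, Moore and Russell [2] showed this by letting the dynamics play Arthur and the policy play Merlin. If PSPACE ⊄ P/poly, their factored MDPs have no polynomial-size policy that earns an inverse polynomial fraction of the optimal return. Under the stronger assumption PSPACE ⊄ AM, they state the same conclusion for an exponentially small fraction.

How small can the fraction be made? With two actions, nonnegative rewards and horizon $H$, acting at random earns at least $2^{-H}$ of the optimum. Routine repetition pushes the hardness result to $2^{-H^{1-\epsilon}}$, under the weaker of the two assumptions. One might expect better proof systems to close the remaining gap, so that beating random play by an exponential margin would be as hard as PSPACE.

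In this note we show that they cannot, unless the polynomial hierarchy collapses, and we identify the trade-off that holds instead. For every fixed $K$, a polynomial-size circuit with gates for level $K$ of the hierarchy can earn essentially $2^{-H/K}$ of the optimum. Our main result is a matching lower bound. For every $K$ and $\epsilon$ there is a fixed family of MDPs, with shift-register dynamics and a reward given by an oracle, in which no such circuit earns $2^{-(1-\epsilon)H/K}$ of the optimum. Thus, in the oracle setting, *level $K$ of the hierarchy has approximation exponent exactly $1/K$*. The lower bound uses no unproved assumption. Removing its oracle would prove PSPACE ⊄ P/poly.

For ordinary circuits, the construction locates the limit of the results of [2]. Hardness at $2^{-H^{1-\epsilon}}$ is *equivalent* to PSPACE ⊄ P/poly, whereas hardness at $2^{-\epsilon H}$ is *equivalent* to NP ⊄ P/poly. It also gives a collapse theorem for interactive proofs whose soundness error is exponentially small in the length of the prover's messages.

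Representational hardness for factored MDPs was found independently by Liberatore [14], and Feng and Zhong [9] give later results of this kind. Condon, Feigenbaum, Lund and Shor [7] proved PSPACE-hardness of approximating stochastic optimization problems within factors $2^{n^c}$. The collapse theorems for interactive proofs in [4, 11, 12] require few rounds or few prover bits; ours allows polynomially many of both. The closest lower bound is that of Aiello, Goldwasser and Håstad [1], who place games with unboundedly many rounds outside the hierarchy relative to an oracle. We know of no earlier result relating the level of the hierarchy to the soundness obtained per prover bit.

Our policies come from the expectation-maximization update of Dayan and Hinton [8], whose convergence is studied in [6, 20]. We need a multiplicative bound that survives approximate evaluation. We prove it with a telescoping argument in the spirit of Arimoto [3], and finish with generalized policy improvement [5]. The lower bound follows the depth-reduction plan of Furst, Saxe and Sipser [10], with random projections as in [17]. Its main ingredient is a new switching lemma, proved by Razborov's encoding method [16].

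## 2 DBN-MDPs and Their Policies

Our MDPs have states $q\in\{0,1\}^n$, actions $a\in\{0,1\}$, transition probabilities $\delta_{q,a}(q')$, rewards $r(q)\ge0$, a rational discount $0<\gamma\le1$, and a horizon $H$. The values of a possibly randomized rule $\pi$ are given by $V^\pi_H=0$ and

$$Q^\pi_t(q,a)=\gamma\sum_{q'}\delta_{q,a}(q')\bigl(r(q')+V^\pi_{t+1}(q')\bigr),\qquad V^\pi_t(q)=\sum_a\pi_t(a\mid q)\,Q^\pi_t(q,a).$$

Replacing the last average by a maximum defines the optimal values $V^*_t$. A *policy* is a deterministic rule mapping $(t,q)$ to an action. It has *ratio* $\rho$ if $V_0^\pi(q)\ge\rho V_0^*(q)$ for every $q$.

In a *DBN-MDP*, as in [2], the reward is linear and $\delta$ is given by a two-layer Bayes net with rational tables and indegree bounded by a fixed, sufficiently large constant. The hard instances of [2] pay a reward only at one known time, so they have a finite horizon. More generally, in a *circuit MDP* the fractions $\delta_{q,a}(q')$ and $r(q)$ are computed by Boolean circuits. The *size* $N$ of an MDP is its description length plus $H$.

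## 3 Arthur-Merlin Games and the Polynomial Hierarchy

In an interactive proof, an unbounded prover exchanges messages with a randomized polynomial-time verifier. The lengths of the messages are fixed in advance. The proof has *completeness* $v_1>0$ if some prover makes the verifier accept each member of the language with probability at least $v_1$. It has *soundness error* $v_0$ if no prover exceeds $v_0$ on a nonmember. It is an *Arthur-Merlin game* if the verifier's coins are public. Every language in PSPACE has such a game with $v_1=1$ and $v_0=1/2$ [18]. As shown in [2], the configurations of Arthur's machine are the states of a DBN-MDP whose actions are Merlin's bits and whose expected return is the acceptance probability.

A *$\Sigma_K$-gate* receives the description of an ordinary circuit $C$ and decides the $K$-quantifier statement $\exists y_1\forall y_2\cdots C(y_1,\dots,y_K)=1$. A *$\Sigma_K$-circuit* may use these gates along with the usual ones, and a $\Sigma_0$-circuit is an ordinary circuit. Size counts wires. *Relative to an oracle* $f:\{0,1\}^*\to\{0,1\}$, all circuits, including $C$, may also have gates for $f$.

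We use two known results. The first is Stockmeyer's approximate counting theorem [19], with its error reduced and its coins fixed in the standard way.

**Fact 1.** *Let a $\Sigma_k$-circuit of size $s$ compute a fraction $g(x,z)\ge0$, let $G(x)=\sum_zg(x,z)$, and let $1<\beta\le2$. Some $\Sigma_{k+1}$-circuit of size polynomial in $s$ and $1/(\beta-1)$ computes, for every $x$, a number between $G(x)$ and $\beta G(x)$. This holds relative to any oracle.*

(A nonzero value of $g$ is at least $2^{-s}$, so scaling and rounding reduce this to unweighted counting.)

**Fact 2** (Linial, Mansour and Nisan [15]). *If a Boolean function $Y$ has an unbounded fan-in AND/OR circuit of depth $d$ and size $S$, its Fourier coefficients satisfy $\sum_{|U|>k}\widehat Y(U)^2\le 2S\cdot2^{-k^{1/d}/20}$.*

## 4 Policies from $K$ Rounds of Counting

The value of a fixed randomized rule is a sum over paths, so estimating it costs one quantifier. We start with random play and repeatedly multiply the weight of each action by its estimated value. An optimal action starts with half of the weight and can never have more than all of it. It can therefore outperform the current rule by a total factor of only 2, and this factor is shared among all $K$ rounds.

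Here are the details. Fix $0<\eta<1$ and put $\beta=1+\eta/(2H)$. Define

$$\omega^k_t(q,a)=\prod_{j<k}\widetilde Q^j_t(q,a),\qquad Z^k_t(q)=\sum_a\omega^k_t(q,a),\qquad \pi^k_t(a\mid q)=\frac{\omega^k_t(q,a)}{Z^k_t(q)},$$

with $\pi^k_t(\cdot\mid q)$ uniform if $Z^k_t(q)=0$. In particular $\pi^0$ is uniform. We write $Q^k,V^k$ for the values of $\pi^k$, and $\widetilde Q^k$ is an estimate with $Q^k\le\widetilde Q^k\le\beta Q^k$. The final policy $\pi$ takes an action maximizing $\max_{k<K}\widetilde Q^k_t(q,a)$.

**Theorem 1.** *Fix $K\ge1$. For every $0<\eta<1$, every circuit MDP of size $N$ and horizon $H$ has a policy of ratio $(1-\eta)2^{-H/K}$ computed by a $\Sigma_K$-circuit of size polynomial in $N/\eta$. A circuit of the same kind computes, for every $q$, a number between $(1-\eta)2^{-H/K}V_0^*(q)$ and $(1+\eta)V_0^*(q)$. This holds relative to any oracle.*

*Proof.* Unrolling the recursion writes $Q^k_t(q,a)$ as a sum over partial paths. Each summand is a product of discounts, transition probabilities, action probabilities and one reward. If $\pi^k$ has a polynomial-size $\Sigma_k$-circuit, Fact 1 gives a polynomial-size $\Sigma_{k+1}$-circuit for a suitable $\widetilde Q^k$, and hence for $\pi^{k+1}$. By induction, $\widetilde Q^0,\dots,\widetilde Q^{K-1}$ and $\pi$ have polynomial-size $\Sigma_K$-circuits.

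Let $G_t(q)=\prod_{k<K}V^k_t(q)^{1/K}$ and $\lambda=2^{-1/K}/\beta$. We show by backward induction that

$$G_t(q)\ge\lambda^{H-t}V_t^*(q).\tag{1}$$

This is trivial if $V_t^*(q)=0$, and in particular if $t=H$. Otherwise let $a$ be an optimal action. Hölder's inequality and the induction hypothesis give

$$\prod_{k<K}Q^k_t(q,a)^{1/K}\ \ge\ \gamma\sum_{q'}\delta_{q,a}(q')\bigl(r(q')+G_{t+1}(q')\bigr)\ \ge\ \lambda^{H-t-1}V_t^*(q)>0 .$$

So $Z^0,\dots,Z^K$ are positive at $(t,q)$. Suppressing these two arguments,

$$V^k=\frac{\sum_{a'}\omega^k(a')Q^k(a')}{Z^k}\ge\frac{Z^{k+1}}{\beta Z^k},\qquad\text{so}\qquad\prod_{k<K}V^k\ge\frac{Z^K}{2\beta^K}\ge\lambda^K\prod_{k<K}Q^k(a).$$

Taking $K$th roots proves (1).

Next, $V^\pi_t\ge\beta^{-(H-t)}\max_{k<K}V^k_t$, again by backward induction. Indeed, if $\pi$ chooses $a$ at $(t,q)$, then

$$V^\pi_t(q)\ge\beta^{-(H-t-1)}\max_kQ^k_t(q,a)\ge\beta^{-(H-t)}\max_{k,a'}Q^k_t(q,a')\ge\beta^{-(H-t)}\max_kV^k_t(q).$$

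Together with (1), this gives ratio $\beta^{-2H}2^{-H/K}\ge(1-\eta)2^{-H/K}$. Finally, $\max_{k<K,\,a}\widetilde Q^k_0(q,a)$ lies between $G_0(q)$ and $\beta V^*_0(q)$, and is the required estimate. $\square$

The proof never uses $\sum_{q'}\delta_{q,a}(q')=1$. It works for arbitrary nonnegative transition weights, which will let us handle private coins in Section 6.

## 5 MDPs Requiring More Than $K$ Quantifiers

Given an oracle $f$, let $M_H^f$ be the following MDP, with horizon $H$ and $\gamma=1$. Its state is a shift register of $1+H+H(H+1)$ bits. Each step shifts in the action followed by $H$ fresh fair coins. The reward is 0 if the leading bit is 0, and otherwise is $f$ of the remaining bits. We consider the start states $0\cdots01u$ with $u\in\{0,1\}^H$. From such a state, the return is $f$ applied to $u$ and the complete history. The dynamics form a Bayes net of indegree one.

**Theorem 2.** *Let $K\ge1$, $0<\epsilon<1$ and $c=\epsilon/(16K^{3/2})$. There is an oracle $f$ such that, for all large $H$, no $\Sigma_K$-circuit of size $2^{c\sqrt H}$ relative to $f$ computes a policy of ratio $2^{-(1-\epsilon)H/K}$ for $M^f_H$.*

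As in Theorem 1, the circuit may be chosen after $f$. The obstacle is therefore representational in the sense of [2].

The idea is to hide a winning strategy among plays that win by luck. A player must move before seeing each challenge, and will almost never be lucky. A small set of plays chosen with hindsight, however, can easily be made lucky. A short certificate therefore cannot tell strategy from luck. One such game defeats one quantifier, and we stack $K$ of them, each using about $H/K$ steps.

### 5.1 The construction

Throughout, $H$ is large and logarithms are binary. Set

$$s=\lfloor2^{c\sqrt H}\rfloor,\quad W=(12s^2)^K,\quad \kappa=\lceil\log(1600WH)\rceil,\quad \ell=\Bigl\lfloor\sqrt{(H-1)/K}\Bigr\rfloor,$$

$$A=2^\ell,\quad m=\ell-1,\quad p=\frac{200WH}{A},\quad\theta=\frac1{400W},\quad\alpha=\frac1{100}.$$

Then $s\ge H$ and $\kappa=(1/8+o(1))\epsilon\ell\le\epsilon\ell/4$. Also $2p\le2^{\kappa-\ell}$, $pA\ge12H$ and $\theta A\ge4H$.

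A *block* is a game of $m$ rounds. In each round the policy spends $\ell$ steps naming a *move* in $\{0,1\}^\ell$. It then receives a uniform *challenge* in $\{0,1\}^\ell$, read from the coins that follow the last bit of the move. The plays form a tree of depth $m$ whose edges are labeled by move-challenge pairs. At a leaf, the policy spends $\ell$ more steps naming one of that leaf's $A$ *exits*. A block thus takes $\ell^2$ steps.

Each block carries the following independent random data.

1. A *strategy* assigns an independent uniform move to each internal node. An edge *agrees* with it if the edge's move is the one assigned to its upper end. A leaf is *planted* if every edge on its path agrees.
2. Each edge is independently *open* with probability $p$, and otherwise *closed*. A leaf is *lucky* if its path has at most $\kappa$ closed edges.
3. Each exit is independently *enabled* with probability $\theta$.

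A block $B$ receives an input bit $x_B$. It gives an exit at leaf $v$ the bit

$$[\text{the exit is enabled}]\wedge\bigl([v\text{ is lucky}]\vee(x_B\wedge[v\text{ is planted}])\bigr).$$

For each start string $u$ we use $K$ *layers* of independent blocks. The first action selects one of the two blocks of layer 1. For $i<K$, each exit of layer $i$ leads to its own block of layer $i+1$, and supplies that block's input bit. Write $\Phi_i$ for the random map from the input bits of layer $i$ to its exit bits.

Choose a uniform bit $a_u$. In layer 1, give input 1 to the block selected by action $a_u$, and input 0 to the other. Define $f$ on a history to be the bit of the exit it takes from layer $K$. This uses $1+K\ell^2\le H$ steps, and all other actions and coins are ignored. All choices are independent for different $u$ and $H$, and $f$ is 0 on unused strings.

For a fixed $u$, every position in these games is specified by fewer than $2H$ bits. In particular, each layer has fewer than $2^{2H}$ exits.

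**Lemma 1.** *With probability at least $1-2^{-H}$, the following holds for all $u$. The optimal return after first action $a_u$ is 1, and after first action $1-a_u$ it is less than $2^{-(1-\epsilon)H/K}$.*

*Proof.* For a given node and move, more than $2pA$ challenges give open edges with probability at most $e^{-pA/3}\le e^{-4H}$, by the Chernoff bound. A given leaf has no enabled exit with probability at most $e^{-\theta A}\le e^{-4H}$. There are at most $2^{3H}$ such events over all $u$. With the stated probability none occurs, and we assume this.

In a block with input 1, following the strategy and taking an enabled exit yields the bit 1. So $a_u$ has value 1.

After the other action, the policy earns nothing unless it reaches a lucky leaf in one of its $K$ blocks. Whatever the past, each round uses an open edge with probability at most $2p$. The return is therefore at most

$$K\,2^m(2p)^{m-\kappa}\le K\,2^{-\ell^2+(2\kappa+2)\ell}\le K\,2^{-(1-\epsilon/2)\ell^2+2\ell}.$$

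Since $\ell^2=H/K-O(\sqrt H)$, the lemma follows. $\square$

### 5.2 A switching lemma

A *term* is a consistent conjunction of literals, and its *width* is the number of literals. Given a list of terms, let $\mathrm{ind}(y)$ be the index of the first term satisfied by $y$, or $\infty$ if there is none. Write $z\oplus F$ for the assignment $z$ with the variables in $F$ flipped.

A *trail* from $z$ is a sequence $F_1,\dots,F_k$ of disjoint nonempty sets of variables with the following property. For each $i$, the assignment $z\oplus(F_i\cup\dots\cup F_k)$ satisfies some term, and the first term it satisfies mentions every variable in $F_i$. The trail has *length* $\sum_i|F_i|$ and *end* $z\oplus\bigcup_iF_i$.

**Lemma 2.** *For a list of terms of width at most $w$, at most $(2w)^\nu$ pairs $(z,\text{trail from }z)$ have a given length $\nu$ and a given end.*

*Proof.* The end determines its first satisfied term. Specify each element of $F_1$ by its position in that term, with one more bit to mark the last element. Flip $F_1$ back, and repeat. $\square$

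**Lemma 3.** *Let $\Phi$ be the map of one layer. Fix a list of terms of width at most $w$ in its exit bits, where $1\le w\le W$, an input vector $x$, and an integer $t\ge0$. With probability at least $1-4\alpha^{t+1}$, there is a set $J$ of at most $4Hwt$ blocks such that*

$$\mathrm{ind}(\Phi(x'))\ge\mathrm{ind}(\Phi(x))\quad\text{for every $x'$ that agrees with $x$ on $J$.}$$

*Proof.* Let $y=\Phi(x)$. We first dispose of negative literals, using the rarity of enabled exits. We then handle positive literals, using luck.

*Step 1: negative literals.* Condition on the strategies and the open edges. Some coordinates of $y$ are now forced to be 0, and the rest are independently 1 with probability $\theta$.

Start with $I=\emptyset$. Call a term *eligible* if its index is below $\mathrm{ind}(y)$, its positive literals hold at $y$, and it has no negative literal on a variable in $I$. While there is an eligible term, let $T_i$ be the first one, and let $F_i$ be the set of variables on which $y$ violates it. Add to $I$ all variables of $T_i$ that are 1 in $y$.

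Each $F_i$ is a nonempty set of ones of $y$ that lay outside $I$ when $T_i$ was chosen. The sets are therefore disjoint, and later sets contain no variable of $T_i$. Hence $y\oplus(F_i\cup\dots\cup F_k)$ satisfies $T_i$. This assignment is coordinatewise at most $y$, and is 1 on the set $I$ as it stood before step $i$. Any earlier term that it satisfied would thus have been eligible at step $i$. So the $F_i$ form a trail.

If the trail has length $\nu$, the probability of $y$ is $(\theta/(1-\theta))^\nu$ times that of its end. By Lemma 2, length $\nu$ occurs with probability at most $(4w\theta)^\nu\le\alpha^\nu$. Except with probability $2\alpha^{t+1}$, the length is at most $t$, and then $|I|\le wt$.

For any set $I$ of exits, form a list $\mathcal L_I$ by deleting all terms with a negative literal on $I$, and then deleting the negative literals of the remaining terms. Keep the original indices, and write $\mathrm{ind}_I$ for the index function of $\mathcal L_I$. For the set $I$ at which the process stops,

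$$\mathrm{ind}_I(y)\ge\mathrm{ind}(y),\qquad\text{and}\qquad\mathrm{ind}(y')\ge\mathrm{ind}_I(y')\ \text{ whenever $y'$ is 1 on $I$.}\tag{2}$$

*Step 2: positive literals.* Drop the previous conditioning and fix an arbitrary set $I$. Condition instead on the enabled exits and on the strategies of the blocks with $x_B=1$. Let $z$ be the indicator vector of the open edges. Each bit of $\Phi(x)$ is now a monotone function of at most $m$ bits of $z$. Expand each term of $\mathcal L_I$ as an OR of monotone *edge terms* in $z$, of width at most $wm$. List the edge terms in the order of the terms they come from. This list depends neither on $z$ nor on the strategies of the blocks with $x_B=0$.

Call a set $F$ of edges *admissible* if its edges lie in blocks with $x_B=0$, have distinct upper ends, and agree with the strategies. Subsets of admissible sets are admissible. A fixed set $F$ is admissible with probability at most $A^{-|F|}$, independently of $z$.

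Start with $J_I=\emptyset$. Now call an edge term *eligible* if it comes from a term of index below $\mathrm{ind}_I(y)$, and its closed edges form an admissible set avoiding the blocks of $J_I$. While there is an eligible edge term, take the first one and let $F_i$ be its set of closed edges, which is nonempty. Add the blocks that meet $F_i$ to $J_I$.

Different sets $F_i$ occupy disjoint sets of blocks. So $F_i\cup\dots\cup F_k$ is admissible, and it avoids $J_I$ as it stood before step $i$. Opening these edges satisfies the edge term chosen at step $i$, and any earlier edge term so satisfied would have been eligible. Again the $F_i$ form a trail.

For a trail of length $\nu$ that only opens edges, the probability of $z$ is at most $p^{-\nu}$ times that of its end. Its edge set is admissible with probability at most $A^{-\nu}$. By Lemma 2, the process yields length $\nu$ with probability at most

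$$\left(\frac{2wm}{pA}\right)^\nu\le\alpha^\nu.$$

Put $t'=2Hwt+t$. Except with probability $2\alpha^{t'+1}$, we have $|J_I|\le t'$.

We claim that

$$\mathrm{ind}_I(\Phi(x'))\ge\mathrm{ind}_I(y)\quad\text{whenever $x'$ agrees with $x$ on $J_I$.}\tag{3}$$

Suppose instead that $\Phi(x')$ satisfies a term $T$ of $\mathcal L_I$ with index below $\mathrm{ind}_I(y)$. Consider the exits of $T$ that are 0 in $y$. They are enabled, their leaves are planted, and their blocks have $x_B=0$ and lie outside $J_I$. Mark these leaves; there are at most $w$ of them.

At each internal node with a marked descendant, select one edge to a child with the most marked leaves beneath it. The selected edges form an admissible set $F$ avoiding $J_I$. On the path to a marked leaf, each unselected edge at least halves the number of marked leaves below. There are thus at most $\log w\le\kappa$ unselected edges on the path. Opening $F$ makes every marked leaf lucky, and so makes $T$ true at the original input $x$. Hence some edge term of $T$ has all its closed edges in $F$. That edge term is still eligible, a contradiction. This proves (3).

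*Step 3: combining the two.* At most $2^{2Hwt}$ sets $I$ have size at most $wt$. The probability that Step 1 fails, or that Step 2 fails for one of these sets, is at most

$$2\alpha^{t+1}+2^{2Hwt}\cdot2\alpha^{t'+1}\le4\alpha^{t+1}.$$

Otherwise take $I$ from Step 1, and let $J$ consist of $J_I$ and the blocks containing exits of $I$. Then $|J|\le t'+wt\le4Hwt$. If $x'$ agrees with $x$ on $J$, then $\Phi(x')$ is 1 on $I$, and (2) and (3) give the conclusion. $\square$

### 5.3 Removing the quantifiers

**Lemma 4.** *Fix a $\Sigma_K$-circuit of size at most $s$, its input, a string $u$, and all values of $f$ except those on histories that start from $u$. The circuit's output differs from $a_u$ with probability at least $1/4$.*

*Proof.* A *level-1 formula* is a DNF of width at most $s$ in the bits of $f$. A *level-$(j+1)$ formula* is an OR of negations of level-$j$ formulas. Once its quantified variables are fixed, the circuit inside a $\Sigma_K$-gate is a decision tree of depth at most $s$ in the bits of $f$. Each question to such a gate is therefore a level-$K$ formula, as is each direct question to $f$. Our circuit becomes a decision tree of depth at most $s$ that queries level-$K$ formulas. It involves at most $2^s\cdot K2^s\le2^{3s}$ formulas of all levels.

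For $x\in\{(1,0),(0,1)\}$, put $x^{(0)}=x$ and $x^{(i)}=\Phi_i(x^{(i-1)})$. The unfixed bits of $f$ are copies of the bits of $x^{(K)}$. Let $w_j=s(12Hs)^{j-1}$, so that $sw_K\le W$.

To each level-$j$ formula $g$ we assign a DNF $D_g$ of width at most $w_j$ in the exit bits of layer $i=K+1-j$. It depends only on $\Phi_{i+1},\dots,\Phi_K$. For $j=1$ take $D_g=g$. Given $D_g$ with $j<K$, let $E_g$ be the OR of all terms of width at most $w_{j+1}$, in the input bits of layer $i$, that force $D_g\circ\Phi_i$ to be 0. To the formula $\neg g_1\vee\neg g_2\vee\cdots$ assign $E_{g_1}\vee E_{g_2}\vee\cdots$.

If $E_g(x^{(i-1)})=1$, then $D_g(x^{(i)})=0$. Both $x^{(i-1)}$ and $D_g$ are independent of $\Phi_i$. So by Lemma 3 with $t=3s$, the converse fails with probability at most $4\alpha^{3s+1}$. Summed over all formulas and both values of $x$, this is at most $8\alpha$. Outside this event, induction on the level shows that every $D_g$ takes the same value as $g$, for both values of $x$.

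Replace each query $g$ in the decision tree by $D_g$. The new tree queries DNFs in $x^{(1)}$, and is independent of $\Phi_1$. Order its leaves with "yes" branches first. For each leaf, list all consistent conjunctions of one term from each DNF answered "yes" on its path. These conjunctions have width at most $sw_K\le W$. The first satisfied one belongs to the leaf actually reached, since every earlier leaf requires a "yes" that is false.

Apply Lemma 3 to this list with $t=0$, once for each $x$. Except with probability $8\alpha$, we obtain $\mathrm{ind}(\Phi_1(1,0))=\mathrm{ind}(\Phi_1(0,1))$.

Thus, with probability at least $1-16\alpha$ over the layers, the circuit gives the same output for both values of $a_u$. Since $a_u$ is uniform and independent of the layers, the circuit errs with probability at least $(1-16\alpha)/2>1/4$. $\square$

It remains to make one oracle defeat all circuits.

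*Proof of Theorem 2.* Condition on the parts of $f$ belonging to other horizons, and fix a $\Sigma_K$-circuit of size at most $s$. Let $Y$ indicate that its first action is $a_u$ for every $u\in\{0,1\}^H$, and let $\mu=\Pr[Y=1]$. By the translation in Lemma 4, $Y$ has an AND/OR circuit of depth $d=K+4$ and size $S=2^{O(s)}$ in the bits of $f$ and the bits $a_u$.

For each $u$, draw two independent copies of all its random data, and let a uniform bit $\xi_u$ select between them. With the copies fixed, $Y$ is a function of $\xi$ with the same bounds on depth and size. As $Y$ takes values in $\{0,1\}$,

$$\sum_U\widehat Y(U)^2=\Pr_\xi[Y=1],\qquad\sum_U|U|\,\widehat Y(U)^2=\frac12\sum_u\Pr_\xi\bigl[Y(\xi)=1,\ Y(\xi\oplus\{u\})=0\bigr].$$

Now average over the copies. Flipping $\xi_u$ resamples the data of $u$, so by Lemma 4 each probability in the last sum averages at least $\mu/4$. Splitting the sum over $U$ at $|U|=2^{H-4}$ and using Fact 2 gives

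$$2^H\mu/8\le2^{H-4}\mu+2^H\cdot2S\cdot2^{-2^{(H-4)/d}/20}.$$

Hence $\mu\le2^{-2^{\Omega(H)}}$. There are only $2^{2^{O(\sqrt H)}}$ circuits of size at most $s$. So with probability at least $1-2^{-H}$, each of them takes the action $1-a_u$ for some $u$. If the conclusion of Lemma 1 also holds, none has ratio $2^{-(1-\epsilon)H/K}$. The failure probabilities are summable over $H$, so almost every $f$ works for all large $H$. $\square$

## 6 Consequences for Ordinary Circuits and Interactive Proofs

We now return to the setting of [2], with linear rewards and no oracles. Call a ratio $\rho(H)$ *attainable* if every DBN-MDP has a policy of that ratio computed by an ordinary circuit whose size is bounded by a fixed polynomial in $N$.

**Theorem 3.** *Fix $0<\epsilon<1$.*

*(a) The ratio $2^{-H^{1-\epsilon}}$ is attainable if and only if* PSPACE ⊆ P/poly.

*(b) The ratio $2^{-\epsilon H}$ is attainable if and only if* NP ⊆ P/poly.

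The new content is the "if" direction of (b). The other directions adapt standard arguments [2, 14].

*Proof.* (a) Depth-first evaluation of the recursion for $V^*$ finds an optimal action in polynomial space. So PSPACE ⊆ P/poly makes even ratio 1 attainable.

Conversely, let $L\in$ PSPACE, and take an Arthur-Merlin game for $L$ with completeness 1 and soundness error $1/2$. Have Arthur run it $R$ times, erasing everything between runs except the input $x$ and a counter, and stopping at any rejection. Pad each run, including this housekeeping, to exactly $T=\mathrm{poly}(|x|)$ steps. Take $R=\lceil(4T)^{1/\epsilon}\rceil$, and pay return 1 at time $H=RT$ if all runs accept. This gives a DBN-MDP for each input length.

Fix a policy. If run $i$ is reached, it starts at a time and state determined by $x$ and $i$. The expected return is therefore $\prod_ip_i(x)$, where $p_i(x)$ is the probability that the policy wins run $i$ from that state. If $x\notin L$, every $p_i(x)\le1/2$. If $x\in L$ and the policy has ratio $2^{-H^{1-\epsilon}}$, then for some $i$,

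$$p_i(x)\ge2^{-H^{1-\epsilon}/R}=2^{-T/H^\epsilon}\ge2^{-1/4}>5/6 .$$

Given a polynomial-size policy, we can estimate every $p_i(x)$ by simulation. Reducing the error and fixing the coins puts $L$ in P/poly.

(b) If NP ⊆ P/poly, then $\Sigma_K$-gates have ordinary polynomial-size circuits for every fixed $K$. Apply Theorem 1 with $K=\lceil2/\epsilon\rceil$ and $1-\eta=2^{-\epsilon/2}$.

Conversely, consider the deterministic DBN-MDP whose start state holds a formula, and which reads an assignment from the policy and pays 1 if it satisfies the formula. A policy of any positive ratio finds a satisfying assignment whenever there is one. $\square$

In the family used for (a), increasing $R$ to a larger polynomial adds only logarithmically many state variables. We can thus arrange that $H^{1-\epsilon}\ge n$. So the bound $2^{-n+1}$ in the second theorem of [2] already follows from PSPACE ⊄ P/poly. By (b), the same bound for a family with $H=O(n)$, against policies that can read the time, would imply NP ⊄ P/poly.

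Finally, we run the connection in [2] backwards, from policies to proofs.

**Theorem 4.** *Let $L$ have an interactive proof, with public or private coins and any number of rounds, in which the prover sends $b\ge1$ bits, the completeness is $v_1$, and the soundness error is $v_0$.*

*(a) If $v_1>8\cdot2^{b/K}v_0$ for a fixed $K$, then $L$ has polynomial-size $\Sigma_K$-circuits.*

*(b) If $L$ is #P-hard and $v_1\ge2^{\epsilon b}v_0$ for a fixed $\epsilon>0$, then the polynomial hierarchy collapses.*

*Proof.* (a) Use Theorem 1 with nonnegative transition weights, $\gamma=1$ and $H=b+1$. A state consists of the input and a partial transcript. The first step ignores its action and appends the verifier's opening message. Each later step appends one prover bit and the verifier's reply, if one is due. Every possible verifier message has weight 1. The last step also appends a uniformly random coin string for the verifier, and pays 1 if those coins produce the recorded messages and accept.

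The coins appear only after the last action, so $V^*_0$ is the maximum acceptance probability over all provers. With $\eta=1/2$, the estimate of Theorem 1 is at least $v_12^{-b/K}/4>2v_0$ on members of $L$, and at most $3v_0/2$ on nonmembers.

(b) Repeat the proof $\lceil8/\epsilon\rceil$ times in sequence, accepting only if all runs accept. The new proof satisfies (a) with $K=\lceil2/\epsilon\rceil$. By Toda's theorem, PH ⊆ P$^{\#\mathrm P}$ [21], so the whole hierarchy has polynomial-size $\Sigma_K$-circuits. The Karp–Lipton theorem [13], relative to a $\Sigma_K$-complete oracle, then collapses it to level $K+2$. $\square$

Part (a) holds relative to every oracle, and in that generality its constant $1/K$ is optimal. Relative to the oracle of Section 5, the language $\{u:a_u=1\}$ has an Arthur-Merlin game with fewer than $H$ prover bits, completeness 1 and soundness error below $2^{-(1-\epsilon)H/K}$. Yet the proof of Theorem 2 shows that it has no $\Sigma_K$-circuits of size $2^{c\sqrt H}$.
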